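# CRAMÉR TYPE MODERATE DEVIATIONS AND LARGE DEVIATIONS FOR STUDENTIZED U-STATISTICS WITH DOMINATED KERNELS AND POSSIBLY INFINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_n$ be a Studentized U-statistic whose integrable kernel is dominated by its non-degenerate first projection $\xi$, and let $Z_n$ be the self-normalized sum of the projections. We replace finite variance by a Feller type tail condition, which holds in the domains of attraction of the normal law and of the stable laws of index $1<\alpha<2$. Under this condition, $P(T_n\ge x)/P(Z_n\ge x)\to1$ uniformly in $x\in[0,o(a_n)]$. Here $a_n$ has order $n^{1/6}$ for finite variance, larger order for infinite variance, and order $n^{1/(2\alpha+2)}$ for tails of order $t^{-\alpha}$. For every admissible law of $\xi$, some kernel of degree two makes this range sharp. The logarithms of the two probabilities are equivalent whenever $x\to\infty$ and $x=o(\sqrt n)$. Without the tail condition, we find the large deviation rate at $x=y\sqrt n$ for all small $y>0$ outside a countable set.

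**Mathematics Subject Classification.** 60F10, 60F05.

**Keywords and phrases.** Moderate deviation, large deviation, U-statistic, Studentization, infinite variance.

## 1. INTRODUCTION AND MAIN RESULTS

Consider i.i.d. observations $X,X_1,\dots,X_n$ with law $F$, and a real symmetric measurable kernel $h$ of fixed degree $m\ge2$. The parameter $\theta=Eh(X_1,\dots,X_m)$ is estimated by the U-statistic of Hoeffding [9],

$$U_n=\binom nm^{-1}\sum_{i_1<\dots<i_m}h(X_{i_1},\dots,X_{i_m}).$$

Familiar kernels of degree two are

- (i) $(x_1+x_2)/2$, for the mean;
- (ii) $(x_1-x_2)^2/2$, for the variance;
- (iii) $|x_1-x_2|$, for Gini's mean difference;
- (iv) $1(x_1+x_2\le0)$, for Wilcoxon's statistic.

The scale of $U_n$ is rarely known, so inference is based on the jackknife Studentized statistic (Arvesen [2])

$$T_n=\frac{\sqrt n\,(U_n-\theta)}{R_n},\qquad R_n^2=\frac{m^2(n-1)}{(n-m)^2}\sum_{i=1}^n(q_i-U_n)^2, \tag{1.1}$$

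where $q_i$ is the average of $h$ over the $m$-subsets of the sample that contain $X_i$. Put

$$g(x)=Eh(x,X_2,\dots,X_m)-\theta,\qquad \xi=g(X),\qquad \xi_i=g(X_i),$$

$$S_n=\sum_{i=1}^n\xi_i,\qquad V_n^2=\sum_{i=1}^n\xi_i^2,\qquad Z_n=S_n/V_n.$$

We read $a/0$ as $+\infty$ for $a\ge0$ and as $-\infty$ for $a<0$. Our basic assumption is that, for some $c_0$,

$$E|h|<\infty,\qquad P(\xi\ne0)>0,\qquad |h(x_1,\dots,x_m)-\theta|\le c_0\sum_{j=1}^m\big(1+|g(x_j)|\big). \tag{1.2}$$

When $E\xi^2<\infty$, this is equivalent to the kernel condition of Lai, Shao and Wang [13]. For $m=2$ and $E\xi^2<\infty$, they proved that $\ln P(T_n\ge x_n)\sim-x_n^2/2$ if $x_n\to\infty$ and $x_n=o(\sqrt n)$. If $E|\xi|^3<\infty$, they also obtained $P(T_n\ge x)\sim1-\Phi(x)$ uniformly in $[0,o(n^{1/6})]$.

Shao and Zhou [17] extended the second result to every degree, with an error bound, under $E|\xi|^p<\infty$ for some $2<p\le3$. Their range is $o(n^{1/2-1/p})$. Two-sample and high-dimensional versions are due to Chang, Shao and Zhou [3] and to Wu, Yang, Zhou and Guo [18]. These three papers keep the kernel condition and require more than two moments. For $\xi$ in the domain of attraction of the normal law, weak convergence was studied by Csörgő, Szyszkowicz and Wang [4] and Nasari [14]. Ge, Sang and Shao [6] treat moderate deviations for degenerate kernels, with a different normalizer.

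Much more is known about $Z_n$. Shao [15] found its large deviation rate without moment assumptions, and its moderate deviation rate in normal and stable domains of attraction. Jing, Shao and Zhou [12] covered the centered Feller class. We know of no counterparts for $T_n$ with a general kernel, although infinite variance arises in ordinary situations. Examples are Gini's mean difference for Pareto data of index in $(1,2]$, and the sample variance without a fourth moment.

For moderate deviations we replace finite variance by

$$\limsup_{t\to\infty}\frac{t\,E|\xi|1(|\xi|>t)}{E\xi^21(|\xi|\le t)}<\infty. \tag{1.3}$$

By Karamata's theorem, (1.3) holds in the domain of attraction of the normal law and of any stable law of index $1<\alpha<2$. It does not require regular variation. Since the limit law need not be normal, we compare the tail of $T_n$ with that of $Z_n$.

The function

$$\Lambda(t)=E\min\{\xi^2/t^2,\ |\xi|/t\},\qquad t>0,$$

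is continuous and decreases strictly from $\infty$ to $0$. Define $L_n(x)$ and $a_n>0$ by

$$n\Lambda(L_n(x))=x^2,\qquad n\Lambda(a_n^2)=a_n^2,$$

with $L_n(0)=\infty$.

**Theorem 1.1.** *Assume (1.2) and (1.3). There are constants $c,C>0$ such that, for all large $n$ and $0\le x\le c\sqrt n$,*

$$\Big|\ln\frac{P(T_n\ge x)}{P(Z_n\ge x)}\Big|\le C\Big(1+\frac{x^2}{L_n(x)}\Big). \tag{1.4}$$

*If $x_n\to\infty$ and $x_n=o(\sqrt n)$, then*

$$\ln P(T_n\ge x_n)\sim\ln P(Z_n\ge x_n). \tag{1.5}$$

*Moreover, uniformly in $x\in[0,o(a_n)]$,*

$$P(T_n\ge x)=P(Z_n\ge x)\,[1+o(1)]. \tag{1.6}$$

Since $t^2\Lambda(t)\uparrow E\xi^2$, we have $a_n^6/n\to E\xi^2\in(0,\infty]$. Thus (1.6) always holds on $[0,o(n^{1/6})]$, and the range is longer whenever the variance is infinite.

| Law of $\xi$ | Order of $a_n$ |
|---|---|
| $E\xi^2<\infty$ | $n^{1/6}$ |
| $P(\lvert\xi\rvert>t)\asymp t^{-2}$ | $(n\ln n)^{1/6}$ |
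| $P(\lvert\xi\rvert>t)\asymp t^{-\alpha}$, $1<\alpha<2$ | $n^{1/(2\alpha+2)}$ |

For $x_n\to\infty$ with $x_n=o(\sqrt n)$, Shao [15] proved that $\ln P(Z_n\ge x_n)\sim-\beta x_n^2$ in the following two cases.

- If $E\xi^21(|\xi|\le t)$ is slowly varying, then $\beta=1/2$.
- Suppose that $P(\xi\ge t)=(c_1+o(1))t^{-\alpha}l(t)$ and $P(\xi\le-t)=(c_2+o(1))t^{-\alpha}l(t)$, with $1<\alpha<2$, $c_1+c_2>0$ and $l$ slowly varying. Then $\beta$ is the constant $\beta(\alpha,c_1,c_2)$ identified in [15].

In both cases, under (1.2), relation (1.5) gives

$$\ln P(T_n\ge x_n)\sim-\beta x_n^2 .$$

If $E|\xi|^3<\infty$, then $P(Z_n\ge x)\sim1-\Phi(x)$ uniformly in $[0,o(n^{1/6})]$ by [16, 11]. Hence Theorem 1.1 contains both parts of Theorem 1.1 of [13]. We do not improve the error rate of [17] under the moment assumptions made there.

Theorem 1.1 rests on a comparison inequality. The idea of such a comparison comes from Theorem 1.2 of [13].

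**Theorem 1.2.** *Assume (1.2) and (1.3). There are constants $c,C>0$ such that, for all large $n$ and $0\le x\le c\sqrt n$,*

$$\Big(1-\frac Cn\Big)P(Z_n\ge x+\delta)\le P(T_n\ge x)\le\Big(1+\frac Cn\Big)P(Z_n\ge x-\delta), \tag{1.7}$$

*where $\delta=C\{x/L_n(x)+n^{-1/4}\}$.*

The range in (1.6) cannot be enlarged for any admissible law of $\xi$.

**Theorem 1.3.** *Let $X$ be real and non-degenerate, with $EX=0$, and suppose that $\xi=X$ satisfies (1.3). Put*

$$h(x_1,x_2)=x_1p(x_2)+x_2p(x_1),\qquad p(x)=1+\operatorname{sgn}x-E\operatorname{sgn}X.$$

*Then $\theta=0$, $g(x)=x$, condition (1.2) holds, and for every $\varepsilon>0$,*

$$\limsup_{n\to\infty}\ \inf_{0\le x\le\varepsilon a_n}\frac{P(T_n\ge x)}{P(Z_n\ge x)}<1.$$

We finally consider $x$ of order $\sqrt n$, where (1.3) is not needed. We assume either (1.2), in which case we set $w=1+|g|$, or a condition on $h$ alone. The latter is that, for some measurable functions $w\ge1$ and $\varsigma\in\{-1,1\}$ and some $c_0$,

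$$w(x_1)-c_0\sum_{j=2}^mw(x_j)\le\varsigma(x_1)h(x_1,\dots,x_m)\le c_0\sum_{j=1}^mw(x_j). \tag{1.8}$$

Kernels (i)–(iii) satisfy (1.8), with $w=1+|x|/2$, $1+x^2/4$ and $1+|x|$ respectively. Every bounded kernel satisfies it with $w=1$.

For probability measures $\mu$ with $\int w^2d\mu<\infty$, put

$$g_\mu(x)=\int h(x,\cdot)\,d\mu^{m-1}-\theta,\qquad e(\mu)=\int g_\mu\,d\mu,\qquad\sigma^2(\mu)=\operatorname{Var}_\mu(g_\mu).$$

Let $K(\mu)$ be the relative entropy of $\mu$ with respect to $F$. With infima over these measures and $\inf\emptyset=\infty$, define

$$I(y)=\inf\{K(\mu):e(\mu)>my\,\sigma(\mu)\},\qquad I_*=\inf\{K(\mu):e(\mu)=\sigma(\mu)=0\}.$$

The function $I:(0,\infty)\to[0,\infty]$ is nondecreasing, so it is continuous outside a countable set.

**Theorem 1.4.** *Let $y>0$ be a continuity point of $I$. Then*

$$\lim_{n\to\infty}n^{-1}\ln P(T_n\ge y\sqrt n)=-I(y) \tag{1.9}$$

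*in each of the following cases.*

*(a) Condition (1.2) holds and $y<y_0$, where $y_0>0$ depends on $h$ and $F$. In this case $0<I(y)<\infty$.*

*(b) Condition (1.8) holds and $I(y)\le I_*$. Here no moment is assumed, and $\theta$ may be any real number.*

For kernels (i)–(iii) and non-atomic $\mu$, each level set of $g_\mu$ is $\mu$-null. Hence $I_*=\infty$ when $F$ is continuous. For these kernels, (1.9) therefore holds for every continuous $F$ and all but countably many $y>0$.

Section 2 derives the theorems, using three propositions that are proved in Section 3.

## 2. PROOFS OF THEOREMS

Replacing $h$ by $h-\theta$, we assume $\theta=0$. We write $S,V,Z,T$ for $S_n,V_n,Z_n,T_n$, and put $w_i=w(X_i)$. A bar denotes a sample average. Except in the proof of Theorem 1.4, conditions (1.2) and (1.3) are in force and $w=1+|g|$.

Positive constants $c,C$ may change from line to line. They depend on $h$, $F$ and fixed parameters such as $M$, $A$, $\varepsilon$, but not on $n$ or on the levels $b,x,v$. Outside the proof of Theorem 1.4 they do not depend on $y$ either. Throughout, $n$ is large.

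Let $H(t)=E\xi^21(|\xi|\le t)$. The function $t\Lambda(t)$ is at most $E|\xi|$ and decreases to $0$. Also $H(t)\le t^2\Lambda(t)$ and

$$tP(|\xi|>t)\le E|\xi|1(|\xi|>t)\le t\Lambda(t).$$

By (1.3) there are $\gamma,t_0>0$ such that

$$H(t)\ge\gamma t^2\Lambda(t),\qquad\Lambda(s)\le(t/s)^{1+\gamma}\Lambda(t)\qquad(s\ge t\ge t_0). \tag{2.1}$$

The second inequality follows from the first, because $(t\Lambda(t))'=-H(t)/t^2$ almost everywhere.

For $1\le b\le c\sqrt n$ write $L=L_n(b)$. By taking $c$ small we can make $L$ exceed any prescribed constant. Since $t\Lambda(t)$ is bounded and $t^2\Lambda(t)$ is nondecreasing,

$$b^2/n=\Lambda(L)\le C/L,\qquad 1/L\le Cb/\sqrt n. \tag{2.2}$$

**Proposition 2.1.** *For every $M\ge1$ there are $c,C_M>0$ with the following property. For $1\le b\le c\sqrt n$, let $\Omega_b$ be the event that*

$$N:=\#\{i:|\xi_i|>L\}\le C_Mb^2,\qquad \sum_i|\xi_i|\le C_M(n+bV),\qquad |Z|\le C_Mb,\qquad V\ge bL/C_M,$$

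*and that $V\le C_MbL$ if $Z\ge b/2-2$. Then $P(\Omega_b^c)\le e^{-Mb^2}$.*

Let $G(y)=P(Z\ge y)$. Let $\mathcal M(A,b)$ be the class of probability measures $\mu\ll F$ with

$$|d\mu/dF-1|\le A\min(w/L,1).$$

**Proposition 2.2.** *(a) For $0\le y\le c\sqrt n$, we have $e^{-C(1+y^2)}\le G(y)\le Ce^{-cy^2}$.*

*(b) For every $\varepsilon>0$ there are $s,c>0$ such that*

$$G\big(y-s/(1+y)\big)\le(1+\varepsilon)G(y),\qquad 0\le y\le c\sqrt n.$$

*(c) For every $M\ge1$ there are $A,c,C$ such that, for $C\le b\le c\sqrt n$, $b/2\le y\le2b$ and every event $B$ determined by the sample,*

$$P(\Omega_b\cap B\cap\{Z\ge y\})\le Cb^2G(y)\sup_{\mu\in\mathcal M(A,b)}\mu^n(B).$$

**Proposition 2.3.** *For every $M,A\ge1$ there are $c,C,C_1$ such that, for $1\le b\le c\sqrt n$, $1\le v\le Mb^2$ and $\mu\in\mathcal M(A,b)$,*

$$\mu^n\big(\Omega_b\cap\{|T-Z|>\delta(v)\}\big)\le Cne^{-v},\qquad\text{where }\ \delta(v)=C_1b\Big(\frac1L+\sqrt{\frac vn}\Big).$$

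We shall use the following consequence of Proposition 2.2:

$$G(y-\delta)\le e^{C(1+y\delta)}G(y),\qquad0\le y\le c\sqrt n,\quad\delta\ge0. \tag{2.3}$$

For $\delta\le y$, it follows by iterating (b) with $\varepsilon=1$. For $\delta>y$, it follows from the lower bound in (a).

*Proof of Theorem 1.2.* By Proposition 2.2(a), fix $M$ so that $e^{-Mb^2}\le e^{-b^2}G(2b)$ for $1\le b\le c\sqrt n$. Take $A$ from Proposition 2.2(c), and put

$$b=\max(x,n^{1/8}),\qquad v^*=Mb^2,\qquad B(v)=\Omega_b\cap\{|T-Z|>\delta(v)\}.$$

By (2.2), Proposition 2.1, and Proposition 2.3 with $\mu=F$,

$$\delta(v^*)\le Cb^2/\sqrt n\le b/2,\qquad P\big(\Omega_b^c\cup B(v^*)\big)\le Cne^{-Mb^2}\le G(2b)/n. \tag{2.4}$$

If $x\le n^{1/8}$, then $\delta(v^*)\le Cn^{-1/4}$, and (2.4) proves (1.7).

Now let $x=b>n^{1/8}$. Propositions 2.2(c) and 2.3 give

$$P(B(v)\cap\{Z\ge y\})\le Cn^2e^{-v}G(y),\qquad x/2\le y\le2x,\quad1\le v\le v^*. \tag{2.5}$$

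Set $v_0=C_2(\ln n+x^2/L)$, with $C_2$ to be chosen large, and $v_j=\min(2^jv_0,v^*)$. For small $c$ and large $n$ we have $v_0\le v^*$, and there are at most $C\ln n$ distinct $v_j$.

On $B(v_j)\setminus B(v_{j+1})$, the inequality $T\ge x$ implies $Z\ge x-\delta(v_{j+1})$. By (2.5) and (2.3),

$$\begin{aligned}P\big(\{T\ge x\}\cap B(v_j)\setminus B(v_{j+1})\big)&\le Cn^2\exp\big\{-v_j+Cx^2/L+Cx^2\sqrt{v_j/n}\big\}G(x)\\&\le Cn^2\exp\{-v_j/2+Cx^2/L\}G(x)\le Cn^{-2}G(x).\end{aligned}$$

The second step uses $x^4/n\le Cx^2/L$, from (2.2). The third holds when $C_2$ is large. Summing over $j$ and using (2.4), we get

$$P(T\ge x)\le G(x-\delta(v_0))+CG(x)/n.$$

For the lower bound take $y=x+\delta(v_0)$. By (2.4) and (2.5),

$$P(T\ge x)\ge G(y)-P(\Omega_b^c)-P(B(v_0)\cap\{Z\ge y\})\ge(1-C/n)G(y).$$

It remains to bound $\delta(v_0)$. By (2.2), $\delta(v_0)\le Cx(1/L+\sqrt{\ln n/n})$. If $x\le n^{1/4}/\sqrt{\ln n}$, then $x\sqrt{\ln n/n}\le n^{-1/4}$. Otherwise (2.1) gives

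$$L\le C(n/x^2)^{1/(1+\gamma)}\le C(\sqrt n\ln n)^{1/(1+\gamma)}\le\sqrt{n/\ln n}.$$

In both cases $\delta(v_0)\le C(x/L+n^{-1/4})$. ∎

*Proof of Theorem 1.1.* Put $\Delta=x^2/L_n(x)$. Since $t\Lambda(t)\le E|\xi|$, we have $x^4/n\le C\Delta$. For $x\le1$ we also have $1/L_n(x)\le C/\sqrt n$. Hence the shift in (1.7) satisfies $\delta\le1+x$ and

$$(1+x)\delta\le C(\Delta+\Delta^{1/4}+n^{-1/4}). \tag{2.6}$$

Applying (2.3) at $y=x$ and at $y=x+\delta$ proves (1.4).

If $x_n\to\infty$ and $x_n=o(\sqrt n)$, then $L_n(x_n)\to\infty$, so the right side of (1.4) is $o(x_n^2)$. Proposition 2.2(a) now gives (1.5).

Finally, let $\varepsilon_n\to0$ and $x\le\varepsilon_na_n$. Then $L_n(x)\ge L_n(a_n)=a_n^2$, so $\Delta\le\varepsilon_n^2$ and $x\le Cn^{1/4}$. By (2.6) and Proposition 2.2(b), $G(x\pm\delta)/G(x)\to1$ uniformly. With (1.7), this proves (1.6). ∎

*Proof of Theorem 1.3.* The assertions about $\theta$, $g$ and (1.2) follow from $Ep(X)=1$ and $|p|\le3$. Let $u=\varepsilon a_n$. By Proposition 2.2(a), there are $D>1$ and $c_*>0$ such that

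$$G(u)\le e^{-c_*u^2}G(u/D). \tag{2.7}$$

Consider $b=x\in[u/D,u]$. Then $x>n^{1/8}$ and $x^2/n=\Lambda(L)=o(1/L)$. Also $L\le Ca_n^2$, because $t\Lambda(t)$ is nonincreasing.

Write $p_i=p(X_i)$. By (2.4) and Hoeffding's inequality, outside an event of probability $o(G(x))$, the event $\Omega_b$ occurs and

$$|T-Z|\le x/2,\qquad \bar p\ge1/2,\qquad\sum_i|\xi_i|\ge cn.$$

Suppose in addition that $T\ge x$. Then $Z\ge x/2$, so $V\le CxL$ and $S\ge cV^2/L$. Moreover,

$$\sum_i\xi_ip_i=\sum_i|\xi_i|+(1-E\operatorname{sgn}X)S\ge cn.$$

Direct calculation gives $q_i=nz_i/(n-1)$, where $z_i=\bar p\,\xi_i+\bar\xi p_i-2\xi_ip_i/n$. Hence $0\le n\bar z/2\le\bar pS$, and

$$\begin{aligned}\sum_i(z_i-\bar z)^2&=\bar p^2V^2+2\bar p\,\bar\xi\sum_i\xi_ip_i+O\big((S^2+V^2)/n\big)\\&\ge\bar p^2V^2+cS-o(V^2/L)\ge\bar p^2V^2(1+c/L).\end{aligned}$$

Therefore

$$T=\frac{n-2}{\sqrt{n(n-1)}}\cdot\frac{n\bar z/2}{\{\sum_i(z_i-\bar z)^2\}^{1/2}}\le Z(1+c/L)^{-1/2}.$$

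It follows that $Z\ge x+s/u$ for a constant $s>0$. Thus, uniformly in $x\in[u/D,u]$,

$$P(T\ge x)\le G(x+s/u)+o(G(x)).$$

At most $2u^2/s$ steps of length $s/u$ cover $[u/D,u]$. By (2.7), one of their left endpoints $x$ satisfies $G(x+s/u)\le e^{-c_*s/2}G(x)$. This proves the theorem. ∎

*Proof of Theorem 1.4.* Centering $h$ preserves (1.8), with a larger $c_0$. In both cases $|h|\le C\sum_jw(x_j)$. Write $E_n=\{U_n\ge yR_n\}$ for the event in (1.9).

*Step 1: the lower bound.* Suppose that $e(\mu)>my\sigma(\mu)$ and $K(\mu)<\infty$. Under $\mu^n$ the kernel is square integrable, and $q_i-g_\mu(X_i)$ has second moment $O(1/n)$. So $U_n\to e(\mu)$ and $R_n\to m\sigma(\mu)$ in probability, and $\mu^n(E_n)\to1$. The entropy inequality

$$\ln P(E_n)\ge-\frac{nK(\mu)+\ln2}{\mu^n(E_n)}$$

gives $\liminf n^{-1}\ln P(E_n)\ge-I(y)$.

*Step 2: a bound on the empirical second moment.* We claim that

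$$|q_i|\ge w_i/2-C\bar w\quad\text{for all }i, \tag{2.8}$$

outside an event of probability $2ne^{-\kappa n}$, where $\kappa>0$ does not depend on $y$. In case (b), (2.8) always holds by (1.8), and we put $\kappa=\infty$.

In case (a), condition on $X_i$ and split $h(X_i,x_2,\dots,x_m)$ according to whether $\max_{j\ge2}w(x_j)\le w_i$. The first part is bounded by $Cw_i$. By Lemma 3.1(a) below, its average is within $w_i/2$ of its mean, except with probability $2e^{-\kappa n}$. The second part is bounded by $C\sum_{j\ge2}w(x_j)$. Since $Ew<\infty$ and $\bar w\ge1$, we obtain $|q_i-\xi_i|\le w_i/2+C\bar w$, which proves the claim.

Write $\|z\|^2=n^{-1}\sum_iz_i^2$ and $\omega=my/\sqrt{1+m^2y^2}$. Since $R_n^2\ge m^2(\|q\|^2-U_n^2)$, the event $E_n$ implies $U_n\ge\omega\|q\|$. With (2.8) and $U_n\le C\bar w$, this gives, for every $k$,

$$\|w\|\le C_y\bar w\le C_yk+C_y\|w\|\big(n^{-1}\#\{i:w_i>k\}\big)^{1/2}. \tag{2.9}$$

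Given $M$, choose $k$ so that the last proportion exceeds $(2C_y)^{-2}$ with probability at most $e^{-Mn}$. Then, with $A=4C_y^2k^2$,

$$P(E_n)\le P\big(U_n\ge\omega\|q\|,\ \|w\|^2\le A\big)+2ne^{-\kappa n}+e^{-Mn}. \tag{2.10}$$

*Step 3: the upper bound.* We use the following form of Sanov's theorem (Eichelsbacher and Schmock [5]). A U-statistic with a bounded measurable kernel $f$ of degree $d$, with values in a Euclidean space, satisfies the large deviation principle with rate

$$z\mapsto\inf\Big\{K(\mu):\int f\,d\mu^d=z\Big\}.$$

The sets $\{K\le a\}$ are compact for setwise convergence, and $\mu\mapsto\int f\,d\mu^d$ is continuous on them.

For each integer $k\ge1$ let $h_k=h\prod_j1(w(x_j)\le k)$. Define $U_n^{(k)}$, $q^{(k)}$, $g_\mu^{(k)}$ and $e^{(k)}$ from $h_k$, without further centering. We have

$$|h-h_k|\le C\sum_jw(x_j)1(w(x_j)>k).$$

Hence $\|w\|^2\le A$ implies $|U_n-U_n^{(k)}|\le CA/k$. It also implies $|q_i-q_i^{(k)}|\le CA/k$ when $w_i\le k$, while $q_i^{(k)}=0$ when $w_i>k$. So the event on the right of (2.10) implies, for every $k$,

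$$U_n^{(k)}\ge\omega\|q^{(k)}\|-CA/k,\qquad\|w\wedge k\|^2\le A.$$

For fixed $k$, the quantity $\|q^{(k)}\|^2$ differs by $O(1/n)$ from a bounded U-statistic of degree $2m-1$, whose kernel has $\mu$-mean $\int(g_\mu^{(k)})^2d\mu$. Thus, for each $j$, the upper exponential rate of that event is at most $-\inf_{\Gamma_j}K$. Here $\Gamma_j$ consists of all probability measures $\mu$ with

$$e^{(k)}(\mu)\ge\omega\|g_\mu^{(k)}\|_{L^2(\mu)}-CA/k,\qquad\int(w\wedge k)^2d\mu\le A\qquad(k\le j).$$

By compactness, $\inf_{\Gamma_j}K$ increases to $\inf_{\cap_j\Gamma_j}K$. If $\mu\in\cap_j\Gamma_j$, then $\int w^2d\mu\le A$. Dominated convergence then gives $e(\mu)\ge\omega\|g_\mu\|_{L^2(\mu)}$, that is, $e(\mu)\ge my\sigma(\mu)$. Letting $M\to\infty$ in (2.10), we obtain

$$\limsup n^{-1}\ln P(E_n)\le-\min\{\kappa,\bar I(y)\},$$

where $\bar I$ is defined like $I$, with $\ge$ in place of $>$.

For every $0<y'<y$ we have $\bar I(y)\ge\min\{I(y'),I_*\}$. Hence (1.9) holds at every continuity point with $I(y)\le\min(\kappa,I_*)$. This proves (b).

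*Step 4: small $y$ in case (a).* Since $\min\{I(y),I_*\}\ge\bar I(y)$, it suffices to show that $I(0+)=0$ and that $\bar I(y)>0$ for all $y>0$.

For small $\lambda>0$, the density $1+\lambda(\operatorname{sgn}g-E\operatorname{sgn}\xi)$ has entropy $O(\lambda^2)$ and gives $h$ the mean $m\lambda E|\xi|+O(\lambda^2)>0$. Conditioning on $\{w\le k\}$, with $k$ large, preserves both properties and makes $w$ bounded. Thus $I(0+)=0$.

Suppose now that $K(\mu_j)\to0$ and $e(\mu_j)\ge\omega\|g_{\mu_j}\|_{L^2(\mu_j)}$. Then $\mu_j\to F$ in total variation, and

$$|g_{\mu_j}-g|\le Cw\|\mu_j-F\|_{TV}+C\int w\,d|\mu_j-F|.$$

So $|g_{\mu_j}|\ge w/2-C\int w\,d\mu_j$ for large $j$. The argument of (2.9), applied to $\mu_j$, shows that $\int w^2d\mu_j$ is bounded. Consequently $\int w\,d|\mu_j-F|\to0$, which gives $e(\mu_j)\to0$ and $\|g_{\mu_j}-g\|_{L^2(\mu_j)}\to0$. It follows that $\int g^2d\mu_j\to0$. Hence $E\min(\xi^2,1)=0$, contradicting (1.2). ∎

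## 3. PROOFS OF PROPOSITIONS 2.1–2.3

Two devices in this section are classical. The treatment of large summands by the Cauchy–Schwarz inequality goes back to Griffin and Kuelbs [8]. The change of measure based on $t\xi-t^2\xi^2/2$ and the discretization of $t$ come from Shao [15, 16]; see also [11, 17]. The upper bound in Proposition 2.2(a) is also known, from Giné, Götze and Mason [7].

We first record the inequalities that we need. Part (a) is due to Hoeffding [10]. Part (b) follows from Proposition 2.3(c) of Arcones and Giné [1]. Part (c) consists of the usual Chernoff bounds.

**Lemma 3.1.** *Let $U_n(f)$ be the U-statistic of an i.i.d. sample with a symmetric kernel $f$ of degree $k$, where $|f|\le a$ and $Ef^2\le\sigma^2$. Let $v\ge1$. The constants below depend only on $k$.*

*(a) $P\{|U_n(f)-Ef|>C(\sigma\sqrt{v/n}+av/n)\}\le2e^{-v}$.*

*(b) If $f$ is completely degenerate and $a\sqrt{v/n}\le\sigma$, then $P\{|U_n(f)|>C\sigma(v/n)^{k/2}\}\le Ce^{-v}$.*

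*(c) If $W$ is a sum of independent variables with values in $[0,a]$, then $P(W\le EW/2)\le e^{-EW/(8a)}$. If $a=1$, then $P(W\ge z)\le(eEW/z)^z$ for $z>EW$.*

*Proof of Proposition 2.1.* Each of the six estimates below fails with probability at most $e^{-(M+2)b^2}$ when the constants are suitably chosen.

Since $EN\le b^2$, Lemma 3.1(c) gives $N\le Cb^2$. For $D\ge1$, the number $N'=\#\{i:|\xi_i|>DL\}$ has mean at most $b^2/D$. So $N'<b^2/64$ if $D$ is a large constant.

Let $\xi_i^\circ=\xi_i1(|\xi_i|\le DL)$. Then $n|E\xi_1^\circ|\le b^2L$, $nE(\xi_1^\circ)^2\le D^2b^2L^2$ and $b^2L\le Cn$. Lemma 3.1(a) gives

$$\Big|\sum_i\xi_i^\circ\Big|\le Cb^2L,\qquad\sum_i(\xi_i^\circ)^2\le Cb^2L^2,\qquad\sum_i|\xi_i^\circ|\le Cn.$$

For $\ell=\eta L\ge t_0$ with $\eta<1$, inequality (2.1) gives

$$nH(\ell)/\ell^2\ge\gamma b^2/\eta. \tag{3.1}$$

Apply Lemma 3.1(c) to $\sum_i\xi_i^21(|\xi_i|\le\ell)$, with $\eta$ a small constant. This gives $V^2\ge nH(\ell)/2\ge cb^2L^2$.

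Suppose that all six estimates hold. Then $\sum_i|\xi_i-\xi_i^\circ|\le\sqrt{N'}\,V\le bV/8$. This yields the bound on $\sum_i|\xi_i|$, and also

$$|S|\le Cb^2L+bV/8\le C'bV.$$

If $b\le8$, then $N'=0$ and $V\le CbL$. If $b>8$ and $Z\ge b/2-2$, then $S\ge bV/4$, so again $V\le CbL$. ∎

From now on let $\chi=1(|g|\le L)$.

**Lemma 3.2.** *For every $D\ge1$ there are $A,c,C$ with the following property. Let $C\le b\le c\sqrt n$, $b/2\le y\le2b$ and $1/D\le tL\le D$, and put $W=tS-t^2V^2/2-y^2/2$. Then $G(y)\ge e^{-Cb^2}$, and there is $\mu\in\mathcal M(A,b)$ such that every event $B$ determined by the sample satisfies*

$$P(B\cap\{W\ge-1/2\})\le Cb\,G(y)\,\mu^n(B).$$

*Proof.* Write $\Lambda=\Lambda(L)=b^2/n$, and put

$$Y=t\xi-t^2\xi^2/2\le1/2,\qquad\phi(\lambda)=Ee^{\lambda Y},\qquad\Psi(\lambda)=n\ln\phi(\lambda)-\lambda y^2/2.$$

We first show that the convex function $\Psi$ has a critical point between two positive constants.

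Since $E\xi=0$, we have $E\chi Y\ge-C\Lambda$. Therefore

$$\phi(\lambda)-1\ge-C(1+\lambda)\Lambda+E\chi(e^{\lambda Y}-1-\lambda Y), \tag{3.2}$$

and the last integrand is nonnegative. Let $\lambda\ge1$ and $\ell=L/(2D\lambda)\ge t_0$. On $\{|\xi|\le\ell\}$ we have $|\lambda Y|\le1$ and $|Y|\ge|t\xi|/2$. By (2.1), the last term of (3.2) is therefore at least

$$c\lambda^2H(\ell)/L^2\ge c\Lambda(\ell)\ge c\lambda^{1+\gamma}\Lambda,$$

with constants independent of $\lambda$. So $\phi(\lambda_1)\ge1+5\lambda_1\Lambda$ for a large constant $\lambda_1$. As $\Lambda$ is small and $y\le2b$, this gives $\Psi(\lambda_1)>0=\Psi(0)$. Hence $\Psi'(\lambda_1)>0$.

For $D'\ge2D$ we have $Y\le0$ on $\{|\xi|>D'L\}$. Also $Ye^{\lambda Y}\le t\xi+2\lambda Y^2$ for $0<\lambda\le1$. Using (2.1), we get

$$\phi'(\lambda)\le E(t\xi+2\lambda Y^2)1(|\xi|\le D'L)\le\big\{D(D')^{-\gamma}+C(D')\lambda\big\}\Lambda.$$

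Choose $D'$ large and then $\lambda_0$ small, so that $\phi'(\lambda_0)\le\Lambda/20$. By (3.2), $\phi(\lambda_0)\ge1/2$. Thus $\Psi'(\lambda_0)\le b^2/10-b^2/8<0$.

Fix $\lambda\in(\lambda_0,\lambda_1)$ with $\Psi'(\lambda)=0$, and let $d\mu/dF=e^{\lambda Y}/\phi(\lambda)$. We have $|e^{\lambda Y}-1|\le C\min(|\xi|/L,1)$, and hence $|\phi(\lambda)-1|\le C/L$. So $\mu\in\mathcal M(A,b)$ for a constant $A$.

Under $\mu^n$ the variable $W$ has mean zero, and $E_\mu Y=y^2/(2n)\le2\Lambda$. Moreover,

$$E_\mu Y^2\ge cH(L/D)/L^2\ge c\Lambda,\qquad E_\mu(Y^2+|Y|^3)\le CE\min(\xi^2/L^2,1)\le C\Lambda.$$

Thus $\operatorname{Var}_\mu W\asymp b^2$, and the Berry–Esseen error for $W$ is at most $C/b$. It follows that $\mu^n(0\le W\le C')\ge1/b$ for a large constant $C'$ and all large $b$.

Since $t^2V^2/2+y^2/2\ge tyV$, the inequality $W\ge0$ implies $Z\ge y$. Hence

$$G(y)\ge e^{\Psi(\lambda)}E_\mu e^{-\lambda W}1(W\ge0)\ge ce^{\Psi(\lambda)}/b.$$

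By (3.2), $\Psi(\lambda)\ge-Cb^2$, which proves the first assertion. The second follows from the last display and the bound $P(B\cap\{W\ge-1/2\})\le e^{\Psi(\lambda)+\lambda/2}\mu^n(B)$. ∎

*Proof of Proposition 2.2.* We prove (a), then (c), then (b).

(a) For large $y$, the lower bound is Lemma 3.2 with $b=y$ and $t=1/L$. The upper bound follows from Proposition 2.1 with $M=1$ and $b=y/(2C_M)$. Bounded $y$ are covered by monotonicity and a change of constants.

(c) On $\Omega_b\cap\{Z\ge y\}$ we have $bL/C_M\le V\le V^*:=C_MbL$. Put $t=\lceil yV^*/V\rceil/V^*$. Then $0\le tV-y\le1$, and so

$$tS-t^2V^2/2-y^2/2\ge-(tV-y)^2/2\ge-1/2.$$

The number $t$ belongs to a deterministic set of at most $Cb$ values, all with $tL\asymp1$. Apply Lemma 3.2 to each value and add the bounds.

(b) We move some of the $\xi_i$ upwards, in a way that changes the probability of $\{Z\ge y\}$ by a factor close to one.

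Put $b=1+y$. By (a), choose $M$ so that $e^{-Mb^2}\le\varepsilon G(y)/8$. Let $\eta>0$ be small, depending on $M$ and $\varepsilon$. Set

$$\ell=\eta L,\qquad1_\ell(z)=1(|z|\le\ell),\qquad\lambda=\frac{64\ell}{nH(\ell)}.$$

By (3.1), $\lambda\ell\le64\eta/(\gamma b^2)$.

Let $\zeta_1,\dots,\zeta_n$ be independent copies of $\xi$, independent of the sample. Independently for each $i$, put $\xi_i'=\zeta_i$ with conditional probability $\lambda(\zeta_i-\xi_i)^+1_\ell(\xi_i)1_\ell(\zeta_i)$. Otherwise put $\xi_i'=\xi_i$. Let $S'$ and $V'$ be formed from the $\xi_i'$.

Relative to the law of $\xi$, the law of $\xi_i'$ has density $1+\lambda f_0$, where

$$f_0(z)=1_\ell(z)E(z-\xi)1_\ell(\xi),\qquad |f_0|\le2\ell,\quad Ef_0(\xi)=0,\quad Ef_0^2(\xi)\le H(\ell).$$

Take $r=b^2/\sqrt\eta$. For small $\eta$ we have $|r\lambda f_0|\le1$, so $E(1+\lambda f_0(\xi))^r\le\exp\{r^2\lambda^2H(\ell)\}$. Hölder's inequality and (a) give

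$$P(S'\ge yV')\le G(y)^{1-1/r}e^{r\lambda^2nH(\ell)}\le e^{C\sqrt\eta}G(y)\le(1+\varepsilon/4)G(y), \tag{3.3}$$

where $C$ does not depend on $\eta$.

We now bound the same probability from below. The increment $J=S'-S$ is a sum of terms in $[0,2\ell]$ that are independent given the sample. Its conditional mean is $\lambda\sum_if_1(\xi_i)$, where

$$f_1(z)=1_\ell(z)E\{(\xi-z)^+\}^21_\ell(\xi)\in[0,4\ell^2].$$

Since $E\xi=0$ and $\ell$ is large,

$$Ef_1(\xi)=P(|\xi|\le\ell)H(\ell)-\{E\xi1_\ell(\xi)\}^2\ge H(\ell)/2.$$

By Lemma 3.1(c) and (3.1), the event $\Omega'=\{\sum_if_1(\xi_i)\ge nH(\ell)/4\}$ fails with probability at most $e^{-Mb^2}$ when $\eta$ is small. On $\Omega'$ the conditional mean of $J$ is at least $16\ell$. So, by Lemma 3.1(c) again, $J\ge8\ell$ with conditional probability at least $1/2$.

Next, $V'^2\le V^2+2\ell J$, which gives $V'\le V+\ell J/V$. On $\Omega_b$ we have $y\ell/V\le C_M\eta\le1/2$, and therefore

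$$S'-yV'\ge S-yV+J/2.$$

Take $s=4\eta/C_M\le1$. On $\Omega_b\cap\{Z\ge y-s/b\}$ we have $V\le C_MbL$, so $S-yV\ge-4\ell$. Thus, on $\Omega_b\cap\Omega'$, the inequality $S'\ge yV'$ is certain if $Z\ge y$. It has conditional probability at least $1/2$ if $y-s/b\le Z<y$. Consequently

$$P(S'\ge yV')\ge\tfrac12\{G(y)+G(y-s/b)\}-2e^{-Mb^2}.$$

Comparison with (3.3) proves (b). ∎

*Proof of Proposition 2.3.* Let $\psi=h-\sum_jg(x_j)$. Then $|\psi|\le C\sum_jw(x_j)$, and $\int\psi(x,\cdot)\,dF^{m-1}=0$. Let $r_i$ be the average of $\psi$ over the $m$-subsets containing $X_i$, and put $z_i=\xi_i+\frac{n-1}{n-m}r_i$. Since

$$q_i=\frac{n-m}{n-1}z_i+\frac{m-1}{n-1}S,$$

formula (1.1) becomes

$$T=\sqrt{\frac{n-1}n}\ \frac{S+(n/m)U_n(\psi)}{\{\sum_i(z_i-\bar z)^2\}^{1/2}}. \tag{3.4}$$

Put

$$\epsilon=\sqrt{v/n},\qquad\rho=\epsilon+1/L,\qquad\sigma=bL/\sqrt n,\qquad\tau=L\Lambda(L)=b^2L/n.$$

By (2.2) and $v\le Mb^2$,

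$$L\epsilon\le C\sigma,\qquad c/L\le\tau\le C,\qquad b^2/n\le C\rho,\qquad\int w^2\chi\,d\mu\le C\sigma^2.$$

Call an index $i$ *large* if $|\xi_i|>L$. On $\Omega_b$,

$$\frac Nn\le\frac CL,\qquad\sum_{i\text{ large}}w_i\le CbV,\qquad\sum_iw_i^2\le CV^2,\qquad\sigma\epsilon+\tau\le\frac{CbV}n. \tag{3.5}$$

The estimates below hold on $\Omega_b$, outside events of total $\mu^n$-probability at most $Cne^{-v}$.

*Step 1: the bias from truncation and change of measure.* The signed measure $\nu=\chi\mu-F$ has $F$-density bounded in absolute value by $C\min(w/L,1)$. Hence

$$\|\nu\|_{TV}\le C/L,\qquad\int w\,d|\nu|\le C\tau.$$

Define $\psi_1(x)=\int\psi(x,\cdot)\,d(\chi\mu)^{m-1}$ and $\psi_0=\int\psi\,d(\chi\mu)^m$, and expand $\chi\mu=F+\nu$ in each coordinate. In $\psi_1$, the term with no factor $\nu$ vanishes. In $\psi_0$, all terms with at most one factor $\nu$ vanish. Therefore

$$|\psi_1(x)|\le C\{w(x)/L+\tau\},\qquad|\psi_0|\le C\tau/L=Cb^2/n. \tag{3.6}$$

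*Step 2: the denominator.* Let $r_i^*$ be obtained from $r_i$ by replacing with zero every term that involves a large index other than $i$. Given $X_i$, it is a U-statistic with mean $\psi_1(X_i)$. Its kernel is bounded by $C(w_i+L)$ and has $L^2$ norm at most $C(w_i+\sigma)$. By Lemma 3.1(a), (3.5) and (3.6), for all $i$,

$$|r_i^*|\le C(\rho w_i+\sigma\epsilon+\tau)\le C(\rho w_i+bV/n). \tag{3.7}$$

In each removed term, the largest weight among the indices other than $i$ belongs to a large index. So

$$|r_i-r_i^*|\le\frac Cn\Big(Nw_i+\sum_{j\text{ large}}w_j\Big),$$

and by (3.5) the final bound in (3.7) also holds for $r_i$. Consequently

$$\sum_ir_i^2\le C(\rho^2+b^2/n)V^2\le C\rho V^2,$$

$$\sum_i|\xi_ir_i|\le C\rho V^2+C\frac{bV}n(n+bV)\le C\rho V^2.$$

The last step uses $bV\le CV^2/L$. Also $n\bar z^2\le C(S^2/n+\sum_ir_i^2)\le C\rho V^2$. Thus

$$\sum_i(z_i-\bar z)^2=V^2\{1+O(\rho)\}. \tag{3.8}$$

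*Step 3: the numerator.* Let $\psi^*=\psi\prod_j\chi(x_j)$. The subsets with exactly one large index contribute $(m/n)\sum_{i\text{ large}}r_i^*$ to $U_n(\psi)$. Those with at least two contribute at most $CNn^{-2}\sum_{i\text{ large}}w_i$ in absolute value. By (3.5) and (3.7),

$$n|U_n(\psi-\psi^*)|\le C(\rho bV+b^3V/n)\le C\rho bV. \tag{3.9}$$

Write the Hoeffding decomposition under $\mu$ as

$$U_n(\psi^*)=\psi_0+\sum_{k=1}^m\binom mkU_n(\pi_k),$$

where $\pi_1=\chi\psi_1-\psi_0$ and each $\pi_k$ is completely degenerate. By (3.6), $\chi\psi_1$ is bounded by $C$ and has $L^2(\mu)$ norm at most $C(\sigma/L+\tau)$. Lemma 3.1(a) gives

$$n|U_n(\pi_1)|\le C\{n\epsilon(\sigma/L+\tau)+v\}\le C(b^2+b^2L\epsilon).$$

For $k\ge2$, the kernel $\pi_k$ is bounded by $CL$ and has $L^2(\mu^k)$ norm at most $C\sigma$. Since $L\epsilon\le C\sigma$, Lemma 3.1(b) gives

$$n|U_n(\pi_k)|\le Cn\sigma\epsilon^2\le Cb^2L\epsilon.$$

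Together with (3.6), these bounds show that $n|U_n(\psi^*)|\le C\rho b^2L\le C\rho bV$. By (3.9), the same bound holds for $n|U_n(\psi)|$.

Insert this bound and (3.8) into (3.4). Since $\rho$ is small, $\rho\ge1/n$ and $|Z|\le Cb$, we obtain

$$T=\{Z+O(b\rho)\}\{1+O(\rho)\}=Z+O(b\rho).$$

This proves Proposition 2.3. ∎
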